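\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\def\E{{\bf E}\,}
\def\Pr{{\bf P}}
\def\Tr{\mathrm{Tr}\,}
\def\vol{\mathrm{vol}\,}
\def\G{\Gamma}
\def\bK{{\mathbb K}}
\def\bR{{\mathbb R}}
\def\CA{{\cal A}}
\def\CC{{\cal C}}
\def\CN{{\cal N}}
\def\CO{{\cal O}}
\def\CP{{\cal P}}
\def\fp{{\mathfrak p}}

\begin{document}
\title{Poles of Ihara Zeta Functions and an Arithmetic Obstruction to Convergence for Long-Range Percolation Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a complex number $u$ is a pole of the Ihara zeta function of some finite graph if and only if $u$ is a root of unity or $1/u$ is expanding, that is, an algebraic integer with all conjugates outside the unit circle.

We apply this to long-range percolation graphs with $N$ vertices, interaction radius $R$ and average degree $\phi_1$, for which Khorunzhiy conjectured that $N^{-1}\E\log Z(u)$ converges on a real interval. The conjecture fails on every real interval of the disc $|u|<\min(1,\phi_1^{-1/2})$, because the expectation is infinite for large $N$ whenever $1/u$ is expanding. At algebraic points of the disc this is the only obstruction, provided that $\log^2N\le R=o(N)$ and that the Fourier transform of the edge profile equals $1/u$ only on a null set. Under these conditions, if $1/u$ is not expanding, then $N^{-1}\log|Z(u)|\to0$ in $L^1$.
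\end{abstract}

\section{Introduction: Ihara zeta function and algebraic numbers}

Let $\G=(V,E)$ be a finite simple graph with adjacency matrix $A$ and diagonal degree matrix $B$. Its Ihara zeta function is $Z_\G(u)=\prod(1-u^{|C|})^{-1}$, the product being taken over the classes of primitive closed paths without backtracks and tails. The Ihara--Bass formula \cite{I,Ba} can be written as
$$
Z_\G(u)^{-1}=(1-u^2)^{\#E}\det L,\qquad L=L_\G(u)=I+{u^2B-uA\over1-u^2}.
\eqno(1.1)
$$
It expresses $\log|Z_\G|$ through the spectrum of $L$. Grigorchuk and \.Zuk \cite{GZ} proposed to study zeta functions of growing graphs by passing to the limit in the spectral measures. The difficulty is the singularity of the logarithm at zero.

Known convergence theorems avoid this singularity by staying away from the poles. This is so for sequences of bounded degree \cite{CMS,LPS}. For Erd\H os--R\'enyi graphs of average degree $d>1$, with high probability there is at most one pole in $|u|\le d^{-1/2}-\varepsilon$ \cite{BLM} (see \cite{K2} for growing degrees). McKenzie \cite{MK} identifies the limit in probability for locally convergent graphs, at real points separated from the poles, when a larger disc contains boundedly many poles. In general, convergence of spectral measures does not imply convergence of determinants; see \cite{Ka} for a recent counterexample to the determinant approximation conjecture.

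We consider the ensemble introduced by Khorunzhiy \cite{K1}. Let $\phi$ be a continuous even function, strictly decreasing on $[0,\infty)$, with $0<\phi<1$ and $\phi_1=\int\phi<\infty$. The random graph $\G_N^{(R)}$ has the vertex set $V=\{-n,\dots,n\}$, $N=2n+1$, and its edges are independent with probabilities
$$
p_{xy}={1\over R}\,\phi\Big({x-y\over R}\Big)\quad(x\ne y),\qquad p_{xx}=0,
$$
where $R\ge1$. Thus
$$
p_{xy}\le1/R,\qquad\sum_yp_{xy}\le\phi_1.
\eqno(1.2)
$$
For real $u=v/\sqrt{\phi_1}$, it is proved in \cite{K1} that the averaged eigenvalue distribution of $H=u^2B-uA$ converges, weakly and with all moments, to a measure $\sigma^{(v,\phi_1)}$ as $R\to\infty$, $R=o(N)$. Relation (3.4) of that paper conjectures that the result extends to the logarithm on some interval of the parameter:
$$
{1\over N}\E\log\big|\det\big((1-u^2)I+H\big)\big|\ \to\ \int\log|1-u^2+y|\,d\sigma^{(v,\phi_1)}(y).
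\eqno(1.3)
$$
We have inserted absolute values because the determinant can be negative. A version for complex $|v|<1$ is also proposed in \cite{K1}. Accordingly, we work in the domain
$$
0<|u|<\min(1,\phi_1^{-1/2}).
\eqno(1.4)
$$

The aim of this paper is to find how far the theorem of \cite{K1} extends in this direction. The answer depends on the Galois conjugates of $u$. We call a number {\it expanding} if it is an algebraic integer and all its conjugates, itself included, have modulus greater than one.

In Section 2 we show that the poles of Ihara zeta functions in the open unit disc are exactly the reciprocals of expanding numbers. This produces a dense set of counterexamples to (1.3). In Section 3 we prove a matching lower bound for the determinant at the other algebraic points of (1.4). It requires $R\ge\log^2N$ and a condition on $\phi$ that holds, for instance, for Gaussian profiles. It does not require a pole-free neighborhood of $u$. For example, take a Gaussian profile with $\phi_1=2$ and $\log^2N\le R=o(N)$. Then (1.3) is true at $u=2/3$ and $u=(\sqrt5-1)/2$, and false at $u=1/2$ and $u=1/\sqrt3$.

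\section{Poles of zeta functions of finite graphs}

Denote by $\CP$ the set of all poles of all $Z_\G$, where $\G$ is a finite simple graph.

\vskip0.2cm
{\bf Theorem 2.1.} {\it A complex number $u$ belongs to $\CP$ if and only if $u$ is a root of unity or $u=1/\lambda$ with $\lambda$ expanding.}
\vskip0.2cm

Equivalently, the theorem lists all non-zero eigenvalues of non-backtracking matrices. Necessity follows from results of Kotani and Sunada \cite{KS} and of Torres \cite{To}; we recall the short argument. The new part is the existence of a graph for each expanding $\lambda$.

For adjacency matrices, the corresponding theorem is due to Estes \cite{Es}, and Salez \cite{Sa} showed that trees suffice there. We borrow from \cite{Sa} the idea of proving that a semigroup of ratios of determinants is a group. Trees cannot serve here, since their zeta functions equal one. We use signed cycles, and finish with a $p$-adic argument.

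\subsection{Rooted graphs and weights}

We allow the edges to carry signs $\pm1$. The signs enter $A$ but not $B$, and $L$ is still defined by (1.1). For $S\subset V$, let $L_S$ be the principal submatrix of $L$. Throughout this subsection, $0<|u|<1$, $u\notin\CP$ and $\lambda=1/u$.

\vskip0.2cm
{\bf Lemma 2.1.} {\it For every signed graph and every $S$, the matrix $L_S$ is invertible.}
\vskip0.2cm

{\it Proof.} We use a variant of the usual two-fold covering. Define an unsigned simple graph $\G'$ on $(S\times\{\pm1\})\cup(V\setminus S)$. An edge $xy$ of sign $s$ inside $S$ gives the two edges joining $(x,\epsilon)$ to $(y,s\epsilon)$. An edge $xy$ with $x\in S$, $y\notin S$ gives the two edges joining $(x,\pm1)$ to $y$.

If $L_S\psi=0$, then $L_{\G'}$ annihilates the vector equal to $\epsilon\psi(x)$ at $(x,\epsilon)$ and to zero on $V\setminus S$. Since $u\notin\CP$, relation (1.1) forces $\psi=0$. Lemma 2.1 is proved. $\Box$

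\vskip0.2cm
A {\it rooted graph} is a signed graph together with a set $S$ and a root $o\in S$. When $S$ is not mentioned, $S=V$. We define its {\it weight} $w$ and an auxiliary number $h$ by
$$
1+w={\det L_S\over\det L_{S\setminus o}},\qquad h={w\over1+w}.
$$
Let $T\subset{\mathbb Q}(u)$ be the set of all weights. By Lemma 2.1, $-1\notin T$.

\vskip0.2cm
{\bf Lemma 2.2.} {\it
(i) A single vertex has weight $0$. When two rooted graphs are glued at their roots, the weights add.

(ii) Joining a new root to the old one by an edge multiplies $h$ by $u^2$.

(iii) For each $j\ge1$, $(\lambda^{2j}-1)^{-1}\in T$.

(iv) A cycle of length $l\ge3$ whose signs have product $\epsilon$ has weight $-2\epsilon u^l/(1+\epsilon u^l)$.}
\vskip0.2cm

{\it Proof.} The number $1+w$ is the Schur complement of $L_{S\setminus o}$ in $L_S$, and $L-I$ is a sum of contributions of the edges. This gives (i).

Put $\alpha=u^2/(1-u^2)$. The square of a non-zero off-diagonal entry of $L$ is $\alpha(1+\alpha)$. The new weight in (ii) is therefore
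$$
w'=\alpha-{\alpha(1+\alpha)\over1+w+\alpha}={\alpha w\over1+w+\alpha},
$$
whence $h'=\alpha h/(1+\alpha)=u^2h$.

A single edge with $S=\{o\}$ has $w=\alpha$ and $h=u^2$. By (ii) we obtain $h=u^{2j}$ for all $j\ge1$, which is (iii).

For (iv), number the vertices $0,\dots,l-1$, starting at the root. After conjugation by a diagonal matrix of signs, we may assume that the edge $\{l-1,0\}$ has sign $\epsilon$ and the other edges are positive. For $\psi(j)=u^j+\epsilon u^{l-j}$, the vector $L\psi$ equals $1-\epsilon u^l$ at the root and vanishes elsewhere. Thus $1+w=(1-\epsilon u^l)/(1+\epsilon u^l)$. Lemma 2.2 is proved. $\Box$

\vskip0.2cm
We shall also use the following form of (i). Let $I_y$ be the diagonal matrix with a single $1$ at $y$. If a rooted graph of weight $w$ is glued at its root to a vertex $y$ of $\G$, then elimination of its non-root vertices leaves the Schur complement
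$$
L_\G+wI_y.
\eqno(2.1)
$$

\subsection{Proof of Theorem 2.1}

{\it Necessity.} Deleting vertices of degree less than two does not change $Z_\G$, so we assume that there are none. Recall that $Z_\G^{-1}=\det(I-uW)$, where $W$ is the non-backtracking matrix \cite{Ba}. It acts on functions of oriented edges by $(Wf)(e)=s_x-f(\bar e)$. Here $\bar e$ is the reversed edge, $x$ is the head of $e$, and $s_x$ is the sum of $f$ over the edges leaving $x$. Hence
$$
\|Wf\|^2=\|f\|^2+\sum_x(\deg x-2)|s_x|^2,
$$
and every eigenvalue has modulus at least one.

If the modulus is one, the eigenvector has $s_x=0$ whenever $\deg x\ge3$. It is then an eigenvector of the signed permutation that continues an edge through a vertex of degree two and reverses it, with the sign $-1$, at any other vertex. So the eigenvalue is a root of unity. Since $W$ is an integer matrix, its eigenvalues are algebraic integers and their conjugates are again eigenvalues. Necessity follows.

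\vskip0.2cm
{\it Sufficiency.} Roots of unity are poles of the zeta functions of cycles. Let $\lambda$ be expanding, and suppose that $u=1/\lambda\notin\CP$. Let $\CO$ be the ring of integers of $\bK={\mathbb Q}(\lambda)$.

We first show that the convex cone generated by $T$ is the whole of $\bK\otimes\bR$. Otherwise some non-zero real linear functional $\Lambda$ is non-negative on $T$. Write $\Lambda=\sum_\sigma c_\sigma\sigma$, where $\sigma$ runs over the complex embeddings of $\bK$, and put
$$
r=\max\{|\sigma(u)|:\ c_\sigma\ne0\}<1.
$$
By Lemma 2.2(iv), $0\le-2\epsilon\Lambda(u^l)+O(r^{2l})$ for both signs $\epsilon$. Thus $\Lambda(u^l)=O(r^{2l})$, and the series
$$
\sum_{l\ge0}\Lambda(u^l)z^l=\sum_\sigma{c_\sigma\over1-\sigma(u)z}
$$
converges for $|z|<r^{-2}$. But the numbers $\sigma(u)$ are distinct, so the right-hand side has a pole of modulus $r^{-1}$. This is a contradiction.

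By Carath\'eodory's theorem, each element of $\bK$ is now a non-negative combination of linearly independent elements of $T$. The coefficients are necessarily rational. Hence each element of $\bK$ has a positive integer multiple in $T$. If $w\in T$ and $-kw\in T$, then $-w=-kw+(k-1)w\in T$. So $T$ is an additive group, and $T\supset m\CO$ for some integer $m\ge1$.

Let $q_0$ be the least positive integer in $T$. Since $-1\notin T$, some prime $p$ divides $q_0$. Put $\mu=\lambda^2$ and $l=k!$, $k\ge2$. By Lemma 2.2, there is a rooted graph with
$$
w={1\over\mu^{l-1}-1}+{1\over\mu-1},\qquad h={\mu^{l-1}+\mu-2\over\mu^l-1}.
$$
Let $\fp$ be a prime ideal of $\CO$ above $p$ that does not contain $\mu$. Then $\mu^l\to1$ in the $\fp$-adic topology as $k\to\infty$. The numerator of $h$ tends to $(\mu-1)^2/\mu\ne0$, and so $|h|_\fp\to\infty$. Fix $k$ so large that $h\ne0$ and $|h|_\fp>|m|_\fp^{-1}$ for all such $\fp$.

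Now apply Lemma 2.2(ii) $j$ times. We obtain $w'\in T$ with $h'=\mu^{-j}h$. This does not change the absolute values just considered. At the primes above $p$ that contain $\mu$, we have $|h'|_\fp\to\infty$ as $j\to\infty$. For large $j$, therefore,
$$
|1+w'|_\fp=|1-h'|_\fp^{-1}<|m|_\fp\qquad\hbox{for all }\fp\mid p.
$$
Consequently $q(1+w')\in m\CO\subset T$ for some integer $q$ coprime to $p$. Subtracting $qw'$, we get $q\in T$. Then $q_0$ divides $q$, which is impossible. Theorem 2.1 is proved. $\Box$

\section{Zeta function of large random graphs at algebraic points}

Let $Z$ be the zeta function of $\G_N^{(R)}$, and let $\hat\phi(\xi)=\int e^{i\xi t}\phi(t)dt$. We consider the regime
$$
N\to\infty,\qquad\log^2N\le R=o(N),
\eqno(3.1)
$$
and the condition
$$
\{\xi\in\bR:\ u\hat\phi(\xi)=1\}\ \hbox{ has Lebesgue measure zero.}
\eqno(3.2)
$$
Condition (3.2) is automatic if $u$ is not real or if $|u|\phi_1\le1$. It holds for all $u$ when $\hat\phi$ is real analytic off the origin, as for the Gaussian, exponential and Cauchy profiles.

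\vskip0.2cm
{\bf Theorem 3.1.} {\it
(a) Let $1/u$ be expanding. There is $\kappa=\kappa(u)$ such that $\E\log|Z(u)|=+\infty$ for all $N\ge\kappa$ and $R\ge1$. If $R\to\infty$ and $R^\kappa=o(N)$, then $u$ is a pole of $Z$ with probability tending to one.

(b) Let $u$ be an algebraic number satisfying (1.4) and (3.2), with $1/u$ not expanding. Then, in the limit (3.1),
$$
{1\over N}\,\E\big|\log|Z(u)|\big|\to0.
$$

(c) Along any sequence of pairs $(N,R)$ with $N\to\infty$, we have $\limsup N^{-1}\E\log|Z(u)|=+\infty$ for all $u$ in a dense $G_\delta$ subset of $(-1,1)$.}
\vskip0.2cm

For $R=\log^2N$, say, both (a) and (b) apply, so the dichotomy is seen on typical graphs and not only in the mean. Part (c) shows that (b) does not extend to all transcendental $u$, although these are never poles.

\subsection{Points of divergence}

Let $1/u$ be expanding. By Theorem 2.1, $u$ is a pole for some graph $G$. Let $k$ be its number of vertices and $\kappa$ the larger of $k$ and its number of edges. With positive probability, $\G_N^{(R)}$ consists of $G$ and isolated vertices. Since $Z$ never vanishes, the expectation is $+\infty$.

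Next take $\lfloor N/k\rfloor$ disjoint intervals of $k$ vertices. For large $R$, each of them spans a copy of $G$ with no edge to the outside with probability at least $cR^{-\kappa}$. The joint probability for two intervals exceeds the product by a factor of at most $(1-1/R)^{-k^2}$. Chebyshev's inequality completes the proof of (a).

For each $j$, consider the set of $u\in(-1,1)$ such that $N^{-1}\E\log|Z(u)|>j$ for some term of the sequence with $N\ge j$. This set is open. By (a), it contains the dense set $\{\pm k^{-1/l}:k\ge2,\ l\ge1\}$. Baire's theorem gives (c).

\subsection{Self-avoiding paths and approximate inverse}

We turn to (b). In Subsections 3.2--3.4, $u$ is any complex number satisfying (1.4), and $\theta=|u|^2\phi_1<1$. Constants $C,c$ depend only on $u$ and $\phi$. We write $\|\cdot\|$ for the Euclidean and Hilbert--Schmidt norms, $\|\cdot\|_{op}$ for the operator norm, $Y_x$ for the $x$-th row of a matrix $Y$, and $e_x$ for the unit row vector.

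Let $P=(p_{xy})$ and $X=A-P$. For a set of edges $\gamma$ of the complete graph on $V$, put $X_\gamma=\prod_{e\in\gamma}X_e$. These variables are orthogonal for different sets, and $\E X_\gamma^2\le\prod_{e\in\gamma}p_e$. Define the symmetric matrix
$$
M_{xy}=\sum_{\gamma:\,x\to y}u^{|\gamma|}X_\gamma,\qquad M_{xx}=1,
$$
where $\gamma$ runs over self-avoiding paths of the complete graph. Sums of this type are familiar from community detection \cite{Ma,MNS}. A superscript $U$ restricts the sum to the paths avoiding the vertex set $U$.

Orthogonality and (1.2) give
$$
\E\|M^U_x\|^2\le C,\qquad\E|M_{xy}|^2\le C/R\quad(x\ne y).
\eqno(3.3)
$$
The off-diagonal entries of $M$ are centered, and are orthogonal for different unordered pairs. Since $\|P_y\|^2\le\phi_1/R$, it follows that for every non-random matrix $Y$,
$$
\E\|MY\|^2\le C\|Y\|^2,\qquad\E\|Y(M-I)P\|^2\le C\|Y\|^2/R.
\eqno(3.4)
$$

For $m\ge3$, define the matrix $D^{(m)}$ by its rows,
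$$
D^{(m)}_x={u^m\over1-u^2}\sum_\omega X_\omega\big(uM_z^{\omega\setminus z}-M_x^{\omega\setminus x}\big).
\eqno(3.5)
$$
Here $\omega=(x,\dots,z,x)$ runs over the oriented simple cycles of length $m$ of the complete graph that start at $x$, and $z$ is the last vertex before the return.

\vskip0.2cm
{\bf Lemma 3.1.} {\it We have $LM=I+\Delta$ with $\Delta=-uPM+F+\sum_mD^{(m)}$, where
$$
\E\|F\|^2\le{CN\over R^2},\qquad\E\|D^{(m)}\|^2\le{C\theta^mN\over R},\qquad\E\|\Delta\|^2\le{CN\over R}.
$$
The bounds are uniform when $u$ is replaced by $su$, $0\le s\le1$.}
\vskip0.2cm

{\it Proof.} By (1.1),
$$
(LM)_x=M_x+{u\over1-u^2}\sum_zA_{xz}(uM_x-M_z).
$$
Decomposition by the first step gives $M_x=e_x+u\sum_zX_{xz}M_z^x$. Decomposition by the time of the visit to $z\ne x$ gives
$$
M_x=M_x^z+uX_{xz}M_z^x+\Sigma_{xz},\qquad
\Sigma_{xz}=\sum_{\gamma:\,x\to z,\ |\gamma|\ge2}u^{|\gamma|}X_\gamma M_z^{\gamma\setminus z}.
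$$
If $A_{xz}=1$, then $X_{xz}=1-p_{xz}$, and therefore
$$
uM_x-M_z=-(1-u^2)M_z^x+up_{xz}(M_x^z-uM_z^x)+u\Sigma_{xz}-\Sigma_{zx}.
$$
We substitute this, and write $A_{xz}=X_{xz}+p_{xz}$ in front of the last two terms. The part containing $X_{xz}$ is $\sum_mD_x^{(m)}$. The identity of the lemma follows, with
$$
F_x=u\sum_zp_{xz}(M_z-M_z^x)+{u\over1-u^2}\sum_zp_{xz}(u\Sigma_{xz}-\Sigma_{zx})
$$
$$
+\ {u^2\over1-u^2}\sum_zA_{xz}p_{xz}(M_x^z-uM_z^x).
$$

The sums containing $M_z-M_z^x$ and $\Sigma_{zx}$ run over paths from $z$ through $x$. For a fixed endpoint, these paths have different edge sets. So the mean squared norms are at most $CR^{-2}\sum_{j,k}\theta^{j+k}$. In $\sum_zp_{xz}\Sigma_{xz}$, a path of length $k$ from $x$ has a coefficient of modulus at most $k|u|^k/R$, which gives $R^{-2}\sum_kk^2\theta^k$. In the last sum we condition on the edges at $x$. By (3.3) and the first-step decomposition, the conditional $L^2$ norms of $\|M_x^z\|$ and $\|M_z^x\|$ are at most $C(1+\deg x)$. The degrees have bounded moments of every order. Thus $\E\|F_x\|^2\le C/R^2$.

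In each coordinate of (3.5), a given edge set, which is a cycle with a tail, occurs at most four times. Since $\sum_\omega\prod_{e\in\omega}p_e\le\phi_1^{m-1}/R$, we get the bound for $D^{(m)}$. Finally, $\E\|PM\|^2\le CN/R$ by (3.4) and symmetry. Lemma 3.1 is proved. $\Box$

\subsection{Small singular values}

For $\eta>0$, put $\Pi_\eta=\eta^2(L^*L+\eta^2)^{-1}$. Then $0\le\Pi_\eta\le I$ and $\|L\Pi_\eta^{1/2}\|_{op}\le\eta$. Since $L$ and $M$ are symmetric,
$$
I=ML-\Delta^T.
\eqno(3.6)
$$
Multiplying by $\Pi_\eta^{1/2}$ on the right, we obtain
$$
\E\|\Pi_\eta\|^2\le\E\Tr\Pi_\eta\le CN(\eta^2+1/R).
\eqno(3.7)
$$
We need to improve the order $N/R$.

\vskip0.2cm
{\bf Lemma 3.2.} {\it Assume (3.2). If $R\to\infty$ and $R=o(N)$, then $\E\Tr\Pi_{1/R}=o(N/R)$.}
\vskip0.2cm

{\it Proof.} Write $\Pi=\Pi_{1/R}$, and let $\Pi_x$ be its $x$-th row. We first show that
$$
\E\sum_m\sum_x\|D_x^{(m)}\|\,\|\Pi_x\|=o(N/R).
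\eqno(3.8)
$$
By Lemma 3.1 and (3.7), the $m$-th term is at most $C\theta^{m/2}N/R$, so we may fix $m$. In (3.5) we have $\sum_\omega\E|X_\omega|\le2^m\phi_1^{m-1}/R$, and the vectors in the bracket are independent of the edges of $\omega$. By (3.3) and the Cauchy--Schwarz inequality, it suffices to prove that
$$
\E_\omega\|\Pi_x\|^2\to0
\eqno(3.9)
$$
uniformly, where $\E_\omega$ is the expectation conditioned on arbitrary values of $A_e$, $e\in\omega$.

Let $A^{(k)}$ count the non-backtracking walks of length $k$. Then $A^{(2)}=A^2-B$ and $A^{(k+1)}=A^{(k)}A-A^{(k-1)}(B-I)$ for $k\ge2$. Fix $l\ge2$ and put $f=\sum_{k=0}^lu^kA_x^{(k)}$. We get $fL=e_x+r$, where
$$
(1-u^2)r=-u^{l+1}A_x^{(l+1)}+u^{l+2}A_x^{(l)}(B-I).
$$
Hence $\|\Pi_x\|\le\min(1,\|f\|/R+\|r\|)$.

Let $\Omega$ be the event that, in $\G_N^{(R)}\cup\omega$, the vertices within distance $l+1$ of $\omega$ span no cycle other than $\omega$. If $\Omega$ fails, then some $j\le C_{l}$ new vertices are attached to $\omega$ by means of $j+1$ new edges. By (1.2), this has conditional probability $O_{l,m}(1/R)$.

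On $\Omega$, a non-backtracking walk from $x$ of length at most $l+1$ follows $\omega$ in one of two directions and then leaves it along a self-avoiding path. At most two such walks have the same length and endpoint. Counting them by (1.2), we find $\E_\omega\|f\|^2{\bf1}_\Omega\le C_l$ and
$$
\E_\omega\|r\|^2{\bf1}_\Omega\le C|u|^{2l}\sum_{j\le l+1}\phi_1^j\le Cl\max(|u|^2,\theta)^l.
$$
Letting $R\to\infty$ and then $l\to\infty$ proves (3.9) and (3.8).

Now let $Y$ be a non-random matrix of bounded operator norm. Multiply (3.6) by $Y$ on the left and by $\Pi$ on the right, and take the trace. The terms with $ML$ and $F^T$ are bounded by constant multiples of $\|M\|\,\|\Pi^{1/2}\|/R$ and $\|F\|\,\|\Pi\|$. Both have expectation $O(NR^{-3/2})$. The terms with $D^{(m)}$ are controlled by (3.8). Thus
$$
\E\big|\Tr Y\Pi-u\,\Tr YMP\Pi\big|=o(N/R).
\eqno(3.10)
$$

Fix $\delta>0$, and let $\chi$ be the spectral projection of $P$ on the set $\{y:|y|\ge\delta,\ |1-uy|\ge\delta\}$. Its rank is at most $\delta^{-2}\|P\|^2=O(N/R)$. Take $Y=(I-uP)^{-1}$ on the range of $\chi$ and $Y=0$ on its kernel. By (3.4) and (3.7), we may replace $M$ by $I$ in (3.10). This gives
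$$
\E\|\chi\Pi\|^2\le\E\Tr\chi\Pi=o(N/R).
$$
Next take $Y=I$ in (3.10), and split $P=P\chi+P(I-\chi)$. Using (3.4) again, we get
$$
\E\Tr\Pi\le C(N/R)^{1/2}\|P(I-\chi)\|+o(N/R).
\eqno(3.11)
$$

For each $k\ge2$, convergence of Riemann sums gives
$$
{R\over N}\Tr P^k\to\phi^{*k}(0)={1\over2\pi}\int\hat\phi(\xi)^kd\xi.
$$
The eigenvalues $y_j$ of $P$ lie in $[-\phi_1,\phi_1]$. So the measures $(R/N)\sum_jy_j^2\delta_{y_j}$ converge weakly to the image of $(2\pi)^{-1}\hat\phi^2d\xi$ under $\hat\phi$. This limit has no atom at $0$, and by (3.2) none at $1/u$. Hence $\limsup(R/N)\|P(I-\chi)\|^2$ tends to zero with $\delta$. In view of (3.11), Lemma 3.2 is proved. $\Box$

\subsection{Regularized determinant}

Put
$$
\Phi(\eta)=\#E\,\log|1-u^2|+{1\over2}\log\det(L^*L+\eta^2),
$$
so that $\Phi(0)=-\log|Z(u)|$.

\vskip0.2cm
{\bf Lemma 3.3.} {\it For $0<\eta\le1$,
$$
\E|\Phi(\eta)|\le CN\big(\eta^{1/2}+R^{-1/4}+\eta^{-1}R^{-1/2}\big).
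$$}

{\it Proof.} At $u=0$ we have $\Phi=(N/2)\log(1+\eta^2)$. We integrate along the segment from $0$ to $u$, on which all the bounds below are uniform. The differential of $\Phi$ is the real part of
$$
\Big(\Tr GL'-{2u\,\#E\over1-u^2}\Big)du,
$$
where
$$
G=(L^*L+\eta^2)^{-1}L^*,\qquad L'={2uB-(1+u^2)A\over(1-u^2)^2}.
$$
From $GL=I-\Pi_\eta$ and Lemma 3.1 we get $G=M-\Pi_\eta M-G\Delta$.

We have $\|G\|_{op}\le1/\eta$, and (1.2) gives $\E\|L'\|^2+\E\|L'^*L'\|^2\le CN$. Therefore
$$
\E|\Tr G\Delta L'|\le CN\eta^{-1}R^{-1/2},
$$
and, by (3.7),
$$
\E|\Tr\Pi_\eta ML'|\le\E\big(\|M\|\,\|L'^*L'\|^{1/2}\|\Pi_\eta\|^{1/2}\big)\le CN(\eta^2+1/R)^{1/4}.
$$

If $A_{xy}=1$, then $M_{xy}$ equals $u(1-p_{xy})$ plus a variable that is independent of $A_{xy}$ and has mean square at most $C/R$. Thus $\sum_{x,y}A_{xy}M_{xy}=2u\,\#E+O(NR^{-1/2})$ in $L^1$. With the same error,
$$
\Tr ML'={4u-2u(1+u^2)\over(1-u^2)^2}\,\#E={2u\,\#E\over1-u^2}.
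$$
The main terms of the differential cancel. Lemma 3.3 is proved. $\Box$

\subsection{Proof of Theorem 3.1(b)}

It remains to control the exponentially small singular values. This is the only place where the arithmetic of $u$ is needed. Let $\CN(t)$ be the number of singular values of $L$ not exceeding $e^{-t}$.

\vskip0.2cm
{\bf Lemma 3.4.} {\it Let $u$ be algebraic, $0<|u|<1$, with $1/u$ not expanding. There are constants $C$ and $K_0$ such that, for all large $N$ and $\log^2N\le R\le N$,
$$
\E\CN(t)\le{CN\over t\,\log^{3/2}(t/R)},\qquad t\ge K_0R.
\eqno(3.12)
$$}

The proof is given in Section 5. Assuming it, we write
$$
-\log|Z(u)|=\Phi(R^{-1/4})-\int_{(\log R)/4}^\infty\Tr\Pi_{e^{-t}}\,dt.
$$
The first term is $o(N)$ in $L^1$ by Lemma 3.3. Fix $K\ge K_0$, and split the expectation of the integral at $\log R$ and at $2KR$.

The first part is $O(NR^{-1/2}\log R)$ by (3.7). The second is at most $2KR\,\E\Tr\Pi_{1/R}=o(N)$ by Lemma 3.2. In the third we use $\Tr\Pi_{e^{-t}}\le\CN(t/2)+Ne^{-t}$, and (3.12) gives the bound $CN(\log K)^{-1/2}+o(N)$. Since $K$ is arbitrary, Theorem 3.1 is proved. $\Box$

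\section{Limiting eigenvalue distribution and the conjecture (1.3)}

{\bf Corollary 4.1.} {\it Let $u=v/\sqrt{\phi_1}$ be real and satisfy (1.4). Then
$$
\int\log|1-u^2+y|\,d\sigma^{(v,\phi_1)}(y)=\Big(1-{\phi_1\over2}\Big)\log(1-u^2).
\eqno(4.1)
$$
Relation (1.3) fails on a dense set of such $u$. If $u$ is algebraic and satisfies (3.2), then (1.3) holds in the limit (3.1) if and only if $1/u$ is not expanding.}
\vskip0.2cm

{\it Proof.} We have $L=I+H/(1-u^2)$ and $N^{-1}\E\#E\to\phi_1/2$. For fixed $\eta$, the theorem of \cite{K1} quoted in Section 1 gives
$$
{1\over N}\E\Phi(\eta)\to{\phi_1\over2}\log(1-u^2)+{1\over2}\int\log\Big(\Big(1+{y\over1-u^2}\Big)^2+\eta^2\Big)d\sigma^{(v,\phi_1)}(y).
$$
By Lemma 3.3, the limit is $O(\eta^{1/2})$. Monotone convergence as $\eta\to0$ proves (4.1). Now (1.1) shows that (1.3) is equivalent to $N^{-1}\E\log|Z(u)|\to0$, and Theorem 3.1 applies. $\Box$

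\vskip0.2cm
The further limit $\phi_1\to\infty$ at fixed $v$, conjectured in relation (3.7) of \cite{K1}, does not remove the obstruction. Fix any real $v$ with $0<|v|<1$, and take Gaussian profiles. Along $\phi_1=kv^2$, $k=2,3,\dots$, the number $1/u=\pm\sqrt k$ is expanding, and the limit (3.1) of $N^{-1}\E\log|Z(u)|$ is $+\infty$. Along $\phi_1=(k+1/2)v^2$, the number $1/u$ is not an algebraic integer, and the same limit is $0$. So the iterated limit does not exist.

We do not know whether (3.2) and the restriction $R\ge\log^2N$ can be removed. We also have no convergence result at an individual transcendental point such as $1/\pi$, or for $|u|\ge\phi_1^{-1/2}$.

\section{Appendix: Proof of the upper bound (3.12)}

The integrality argument of L\"uck \cite{Lu} gives $\E\CN(t)\le CN/t$, which just fails to be integrable. We gain the missing factor by showing that approximate null vectors are concentrated on a small set. For this we use rare pendant subgraphs as probes. Rare vertices play a related role in the work of Sah, Sahasrabudhe and Sawhney on sparse matrices \cite{SSS}. The passage from the probes to all vertices is a sample compression argument in the sense of \cite{LW}.

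By Theorem 2.1, $u\notin\CP$, so the results of Subsection 2.1 apply. Put $\vol S=\sum_{x\in S}(1+\deg x)$.

\vskip0.2cm
{\bf Lemma 5.1.} {\it For every graph and every $S$, the singular values $s_j$ of $L_S$ satisfy
$$
\sum_j\log(1+s_j^{-2})\le C\,\vol S.
\eqno(5.1)
$$}

{\it Proof.} Choose an integer $q\ge1$ such that $qu/(1-u^2)$ and $qu^2/(1-u^2)$ are algebraic integers. Then $q^{\#S}\det L_S$ is an algebraic integer, and it is non-zero by Lemma 2.1. Its norm has modulus at least one, while its conjugates are bounded by $e^{C\vol S}$ by Hadamard's inequality. Hence $|\det L_S|\ge e^{-C\vol S}$. Hadamard's inequality also gives $\det(I+L_S^*L_S)\le e^{C\vol S}$. Lemma 5.1 is proved. $\Box$

\vskip0.2cm
In particular, $\CN(t)=0$ for $t>CN^2$. We therefore fix $K_0R\le t\le CN^2$ and put
$$
l=\lfloor c_0\log(t/R)\rfloor.
$$
The small constant $c_0$ is chosen below, and $K_0$ is then taken so large that $l\ge2$. Note that $l\le C\log N$, $l^2\le CR$ and $t\ge\log^2N$.

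\subsection{Probes}

Fix an integer $k_0\ge3$ with $|\lambda|^{k_0}\ge10$, where $\lambda=1/u$, and put $m=2k_0l$. For $a,b\in\{k_0,2k_0,\dots,lk_0\}$, the {\it probe of type} $(a,b)$ is the following rooted graph. A path of $a$ edges leads from the root to a cycle of length $b$. A pendant path is attached to another vertex of the cycle, so that the number of non-root vertices is exactly $m$. Thus there are $l^2$ types, each with $m+1$ edges and with degrees at most three. We fix an ordering of the non-root vertices of each type.

By Lemma 2.2, the pendant path has weight zero, and the weight $w$ of the probe satisfies
$$
-2(1+1/w)=\lambda^{2a+b}-\lambda^{2a}.
$$
For two different types, the difference of the right-hand sides is a non-zero polynomial in $\lambda^{k_0}$ with coefficients in $\{0,\pm1,\pm2\}$. Its modulus is at least one. Since $|w|\ge e^{-Cm}$, the weights of different types satisfy
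$$
|w-w'|\ge e^{-Cm}.
\eqno(5.2)
$$

Split $V$ into intervals, called {\it blocks}, with between $R/4$ and $R/2$ vertices. A block is {\it good} for a graph if it contains at least $c_1R$ isolated vertices of the graph and spans at most $l^2$ cycles. Here $c_1=e^{-2\phi_1}/8$.

In $\G=\G_N^{(R)}$, the number of isolated vertices in a block has mean at least $2c_1R$ and variance $O(R)$. The mean number of cycles in a block is at most $\sum_{j\ge3}2^{-j}$. Hence
$$
\Pr(\hbox{a given block is not good for }\G)\le C/R+1/l^2\le C/l^2.
\eqno(5.3)
$$

A {\it random probe} in a good block is obtained as follows. Its root is uniform in the block. Its other vertices form a uniform ordered $m$-tuple of distinct isolated vertices of the block, different from the root. Its type is uniform and independent of these choices.

\vskip0.2cm
{\bf Lemma 5.2.} {\it Let $\rho=C_1^{-m}$, where $C_1$ is a large constant independent of $c_0$. The graph $\G$ can be represented as a random graph $\G_0$ with added probes, in the following way. Given $\G_0$, the blocks that are good for $\G_0$ independently receive one random probe each, with probabilities in $[\rho/2,2\rho]$. The other blocks receive none.}
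\vskip0.2cm

{\it Proof.} Condition on the edges between different blocks. The graphs inside the blocks are then independent. Consider one block, and let $\pi$ be the law of the graph inside it. For a graph $\gamma$ that makes the block good, let $\nu_\gamma$ be the law of the random probe $g$.

Since $m=o(R)$, we have $\nu_\gamma(g)\le(C/R)^{m+1}$. Each edge of $g$ has probability at least $\phi(1/2)/R$. So $\pi(\gamma)\nu_\gamma(g)\le C^m\pi(\gamma+g)$.

A graph $\gamma'$ has at most $C^m$ representations $\gamma+g$ with $\gamma$ good. Indeed, there are at most $l^2+1$ choices for the cycle of $g$, $l^2$ for its type, and $m$ for a starting vertex on the cycle. The probe can then be traced in at most $3^{m+1}$ ways. For large $C_1$, therefore,
$$
\sum_{\gamma+g=\gamma'}\rho\,\pi(\gamma)\nu_\gamma(g)\le\pi(\gamma')/2.
$$

Give the mass $\rho\,\pi(\gamma)\nu_\gamma(g)$ to the outcome ``$\gamma$ with the probe $g$''. Give the unused part of $\pi(\gamma')$, which is at least half of it, to the outcome ``$\gamma'$ without a probe''. The total graph has the law $\pi$, and the conditional probabilities are as stated. Lemma 5.2 is proved. $\Box$

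\vskip0.2cm
Choose $c_0$ so that $\rho\ge(t/R)^{-1/2}$, and put $J=\rho N/R$. The mean number of probes is at most $8J$, and
$$
N/t\le J(t/R)^{-1/2}\le CJ/l^2.
\eqno(5.4)
$$

\subsection{Support of approximate null vectors}

Let ${\cal K}$ be the span of the right singular vectors of $L=L_\G$ with singular values at most $e^{-t}$. Then $\dim{\cal K}=\CN(t)$. Call a probe with root $y$ {\it active} if $|\psi(y)|>e^{-t/3}$ for some unit vector $\psi\in{\cal K}$. Let $\CA$ be the set of blocks with active probes.

\vskip0.2cm
{\bf Lemma 5.3.} {\it We have $\E\#\CA\le8J/l^2$.}
\vskip0.2cm

{\it Proof.} Condition on everything except the type of one probe. Let $y$ be its root and $U$ the set of its other vertices. By (5.1), $\|L_U^{-1}\|_{op}\le e^{Cm}$. By (2.1), the restriction $\tilde\psi$ of a unit vector $\psi\in{\cal K}$ to $V\setminus U$ satisfies
$$
\|(\tilde L+wI_y)\tilde\psi\|\le e^{Cm-t},
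$$
where the symmetric matrix $\tilde L$ does not depend on the type.

Suppose that two types are active, with weights $w,w'$ and vectors $\psi,\psi'$. Pair each of the two relations bilinearly with the other vector, and subtract. We obtain
$$
|w-w'|\,|\psi(y)\psi'(y)|\le2e^{Cm-t}.
$$
Since $m=o(t)$, this contradicts (5.2). So at most one of the $l^2$ types is active. Lemma 5.3 is proved. $\Box$

\vskip0.2cm
{\it Proof of Lemma 3.4.} Let $\CA'$ and $\CC'$ be disjoint sets of blocks that carry probes. Denote by $L[\CA']$ the matrix (1.1) of $\G_0$ with only the probes of $\CA'$ added. Put
$$
Q=L[\CA']^*L[\CA']+\sum_yI_y,\qquad S(\CA',\CC')=\{x:\ (Q^{-1})_{xx}>e^{t/6}\},
$$
where $y$ runs over the roots of the probes of $\CC'$. The set $S(\CA',\CC')$ depends only on $\G_0$ and on the probes in $\CA'\cup\CC'$.

Take $\CA'=\CA$ and start with $\CC=\emptyset$. As long as some probe outside $\CA\cup\CC$ has its root in $S(\CA,\CC)$, add the first such block to $\CC$. Each step increases $\log\det Q$ by at least $t/6$. By (5.1), the total increase is at most $C\vol V$. Lemma 5.3 and (5.4) now give
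$$
\E j\le CJ/l^2,\qquad j=\#\CA+\#\CC.
\eqno(5.5)
$$
Let $S=S(\CA,\CC)$ be the final set.

\vskip0.2cm
We next bound $\CN(t)$ in terms of $S$. Let $\psi\in{\cal K}$ be a unit vector. On the non-root vertices $U$ of an inactive probe,
$$
\|\psi_U\|\le e^{Cm}\big(\|L\psi\|+|\psi(y)|\big)\le2e^{Cm-t/3}.
$$
The matrix $L-L[\CA]$ is a direct sum of bounded matrices on the inactive probes, and the probes of $\CC$ are inactive. Hence $\psi^*Q\psi\le Ne^{Cm-2t/3}$. For $x\notin S$ and large $N$, this gives
$$
|\psi(x)|^2\le(Q^{-1})_{xx}\,\psi^*Q\psi\le e^{-t/3}.
$$
Since $\|L\|_{op}\le CN$ and $\log N=o(t)$, we conclude that $\|\psi_S\|\ge1/2$ and $\|L_S\psi_S\|\le e^{-t/7}\|\psi_S\|$. Thus $L_S$ has at least $\CN(t)$ singular values not exceeding $e^{-t/7}$. By (5.1),
$$
t\,\CN(t)\le C\,\vol S.
\eqno(5.6)
$$

\vskip0.2cm
It remains to show that $S$ is small. Fix non-random disjoint sets of blocks $\CA',\CC'$ with $j'$ elements in total. Let $\Omega'$ be the event that all these blocks carry probes and that no other probe has its root in $S(\CA',\CC')$. Let $s'$ be the number of vertices of $S(\CA',\CC')$ in blocks that are good for $\G_0$.

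By Lemma 5.2, the first requirement has probability at most $(2\rho)^{j'}$. Given $\G_0$ and these $j'$ probes, the second has probability at most $\exp(j'-\rho s'/R)$. Therefore
$$
\E\big(e^{\rho s'/R}{\bf1}_{\Omega'}\big)\le(2e\rho)^{j'}.
$$
Multiply by $l^{-2j'}$ and sum over all pairs $(\CA',\CC')$. The event $\Omega'$ always occurs for the pair $(\CA,\CC)$ constructed above. Denoting by $s$ the corresponding value of $s'$, we get
$$
\E\big(l^{-2j}e^{\rho s/R}\big)\le(1+4e\rho/l^2)^{4N/R}\le e^{CJ/l^2}.
$$
Jensen's inequality and (5.5) yield $\E s\le CNl^{-2}\log l$.

A block that is not good for $\G_0$ has no probe, and so is not good for $\G$ either. By (5.3), $\E\#S\le CNl^{-2}\log l$. H\"older's inequality gives
$$
\E\vol S\le(\E\#S)^{4/5}\Big(\E\sum_x(1+\deg x)^5\Big)^{1/5}\le CNl^{-3/2}.
$$
Together with (5.6), this is (3.12). Lemma 3.4 is proved. $\Box$

\end{document}
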